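# Time-uniform approximation of the parameter posterior at linear cost in regular, polynomially ergodic state-space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance samplers weighted by particle filters of fixed size converge to the posterior of the static parameters of a state-space model, but their error bounds grow exponentially with the number $R$ of observations. We construct a scheme whose cost is of the same order as one such sampler with $M$ samples, hence linear in $R$, and whose mean error vanishes as $M\to\infty$ *uniformly in $R$*. It never evaluates a transition density. We assume that the data come from a time-homogeneous model with a polynomially ergodic signal, that the fully observed model is locally asymptotically normal (LAN), and that finitely many moments identify the parameter. The observation density must be positive, have a log-integrable envelope, and be available for evaluation and sampling. The state space need not be compact, and no rate of filter stability is assumed. The main step is of independent interest: with a positive observation density and a signal that is ergodic at any rate, LAN survives the hiding of the states. Under the full assumptions this gives a Bernstein–von Mises theorem. No rate in $M$ is obtained.

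**Keywords:** importance sampling; state-space models; Bayesian inference; uniform convergence; local asymptotic normality; indirect inference.

## 1. Introduction

Many state-space models are specified by a program that simulates the state and a formula for the observation density. Bayesian estimation of their static parameters usually relies on the bootstrap filter (BF), which needs nothing more and estimates the likelihood without bias. Particle Markov chain Monte Carlo [1] and SMC$^2$ [2] are built on this estimate.

These methods become expensive for long records. To keep the noise of the estimate bounded, the number of particles is taken proportional to the number $R$ of observations [3], so the cost is quadratic in $R$. The known remedies have limitations:

- Correlating successive estimates helps, but the analysis in [4] still calls for a number of particles that grows with $R$.
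- Methods based on backward sampling [5] evaluate the transition density.
- The nested particle filter converges uniformly over time under stability conditions on the filter [6]. This concerns fixed test functions, which do not resolve a posterior of width $R^{-1/2}$.
- Fitting a surface to simulated log-likelihoods scales well, but inherits their bias [7].

Míguez, Mariño and Vázquez [8] studied the nonlinear importance sampler (NIS) of [9], in which the largest weights are clipped. They proved *exact approximation*: the error vanishes as the number $M$ of samples grows, although the number $N$ of particles is fixed. The cost is of order $MNR$. However, the constant in their bound is in general exponential in $R$. It is natural to ask whether this budget can give a prescribed accuracy for every $R$.

One obstacle is statistical. For general models, the shape of the posterior on the scale $R^{-1/2}$ has not been established. Consistency is known under weak conditions [10, 11]. Apart from linear-Gaussian and other specially structured models, the results we know on local asymptotic normality (LAN), on normality of the maximum likelihood estimator and on normality of the posterior require a finite state space [12, 13, 14] or uniform two-sided bounds on the transition density [15, 16]. Their proofs rely on geometric forgetting by the filter. Such bounds already fail for a Gaussian autoregression.

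In this paper we prove three results for time-homogeneous models with a positive observation density, when the data are generated by the model.

- If the signal is ergodic in total variation, at any rate, and the fully observed model is LAN, then the partially observed model is LAN (Theorem 1).
- If, in addition, ergodicity holds at a polynomial rate uniformly in the parameter, and finitely many moments identify the parameter, then the posterior is asymptotically normal in total variation (Theorem 2).
- If, moreover, the observation density has a log-integrable envelope and can be sampled, then an explicit algorithm of cost $O(MNR)$ converges as $M\to\infty$ uniformly in $R$, for each fixed $N\ge1$ (Theorem 3). Its tuning involves no constant of the model.

A sublinear cost cannot achieve the last conclusion for all such models (Proposition 1).

Several ingredients are borrowed. The algorithm combines block likelihoods [17], finite differences of particle log-likelihoods (see [18]) and indirect inference [19, 20]. Indirect inference is known to be efficient when its auxiliary statistic reproduces the true score, and here that property has to be proved. The preservation of LAN under loss of information was studied by Le Cam and Yang [21]. We also use van Handel's filter stability theorem [22], which carries no rate. The new step is to show that no rate is needed. Revealing the states at the two ends of a long block adds a negligible fraction of information, and Pythagoras' theorem then forces the score to be almost additive over blocks.

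Section 2 states the problem and Section 3 describes the algorithm. Section 4 contains the analysis. Examples are given in Section 5 and conclusions in Section 6.

## 2. Background and problem statement

### 2.1. State-space model

The states $x_n$, $n\ge0$, and the observations $y_n$, $n\ge1$, take values in Polish spaces $\mathcal X$ and $\mathcal Y$. The states form a Markov chain with initial law $K_0$ and kernel $K_\theta$. Given the states, the observations are independent, with densities $l_\theta(y_n|x_n)>0$ with respect to a $\sigma$-finite measure.

The parameter lies in a compact set $\mathsf S\subset\mathbb R^d$, and the data are generated at an interior point $\theta_*$. The prior density $p_0$ is bounded, and it is continuous and positive at $\theta_*$.

We can draw from $p_0$, $K_0$, $K_\theta(x,\cdot)$ and $l_\theta(\cdot|x)$, and we can evaluate $l_\theta$. Drawing observations is the only operation on the model that [8] does not use.

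### 2.2. The likelihood and its Monte Carlo approximation

Let $\ell_R(\theta)$ be the density of $y_{1:R}$, and let $\mu_R(d\theta)\propto\ell_R(\theta)p_0(\theta)d\theta$ be the posterior. We write $(f,\mu)=\int f\,d\mu$.

The BF draws $N$ particles from $K_0$. At time $n$ it moves them with $K_\theta$ to positions $\tilde x_n^i$, and resamples them with weights $l_\theta(y_n|\tilde x^i_n)$. The estimate
$$\ell_R^N(\theta)=\prod_{n=1}^R\frac1N\sum_{i=1}^N l_\theta(y_n|\tilde x_n^i)$$
is positive and has mean $\ell_R(\theta)$ given the data [23, Theorem 7.4.2].

The NIS with the prior as proposal draws $\theta^1,\dots,\theta^M$ from $p_0$ and computes independent weights $\ell_R^N(\theta^i)$. It lowers the $M_c=\lfloor\sqrt M\rfloor$ largest weights to the $M_c$-th largest, and normalises. We call the resulting weighted empirical measure $\mu_R^M$.

### 2.3. Problem statement

The error of a random approximation $\hat\mu$ of $\mu_R$ is
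$$\mathcal E_R(\hat\mu)=\sup_{|f|\le1}E\,|(f,\hat\mu)-(f,\mu_R)|.$$
The expectation is over the data and the simulations. The supremum is over measurable functions of $\theta$ that may also depend on $y_{1:R}$, so it covers the indicators of credible sets, however small. We seek approximations $\hat\mu_R^M$ of cost $O(MNR)$ such that $\sup_R\mathcal E_R(\hat\mu_R^M)\to0$.

## 3. Algorithm

Fix $N\ge1$ and $M\ge3$, and set
$$L=\max\{3,\lceil(\log M)^{1/4}\rceil\}.$$
Block $b$ of a record consists of the observations $y_{(b-1)L+1:bL}$.

For a block $z$, let $\hat\ell(\theta;z)$ be the average of $\lceil M/L\rceil$ independent BF estimates. Each uses $N$ particles and treats $z$ as a complete record. Given a centre $\vartheta$, the *feature* of the block is the vector with entries
$$\xi_i(z;\vartheta)=\frac12\log\frac{\hat\ell(\vartheta+e_i/\sqrt L;\,z)}{\hat\ell(\vartheta-e_i/\sqrt L;\,z)},\qquad i=1,\dots,d,$$
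where the $e_i$ are the coordinate vectors. Every feature uses fresh random numbers. Clipping at level $a$ is the map $[\xi]_a=\xi\min\{1,a/|\xi|\}$.

If $R\le L^3$, the algorithm returns the NIS approximation $\hat\mu_R^M=\mu_R^M$. Otherwise it proceeds as follows.

***Initialisation.***

1. Run the NIS on $y_{1:L^2}$ and draw $\vartheta$ from $\mu_{L^2}^M$. All features below use this centre.
2. Compute the features of the $L$ blocks $L+2,\dots,2L+1$. Let $\hat m_j(a)$ be the average of $|[\xi]_a|^j$ over these blocks.
3. Let $A$ be the largest integer $a\in[1,L^{1/10}]$ with $\hat m_4(a)\le4\hat m_2(a)^2$, or $A=1$ if there is none. Let $H$ be the average of $[\xi]_A[\xi]_A^\top$ over the same blocks.
4. Let $T$ be the average of $[\xi]_A$ over the blocks $2L+3,\dots,\lfloor R/L\rfloor$, and let $B$ be their number.

***Iteration.*** Put $k_0=\lceil\log_2L\rceil$, $k_1=\lceil\log_2(BL)\rceil$ and $\theta_{k_0}=\vartheta$. For $k=k_0,\dots,k_1$:

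1. Simulate a record of $2^k$ blocks from the model with parameter $\theta_k$, starting from $K_0$.
2. Let $T_k$ be the average of $[\xi]_A$ over its blocks.
3. Set $\theta_{k+1}=\theta_k+L^{-1/2}H^{-1}(T-T_k)$.

The output is the Gaussian law $\hat\mu_R^M=\mathcal N(\hat\theta,(RH)^{-1})$, where $\hat\theta=\theta_{k_1+1}$. If $H$ is singular, or a simulation is requested outside $\mathsf S$, the algorithm stops and returns the prior.

The features are biased, because the filters are small and are restarted in each block, and because of the logarithm and the clipping. The same bias is present in $T$ and in $T_k$, so it cancels when $\theta_k$ is close to $\theta_*$.

At most $5R$ features are computed, each with $2dN(L+1)\lceil M/L\rceil$ state draws. Including the NIS and the synthetic records, there are at most $40\,dMNR$ state draws, and at most that many evaluations of, or draws from, $l_\theta$.

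## 4. Analysis

### 4.1. Notation

We write $\|\mu-\nu\|=\sup_D|\mu(D)-\nu(D)|$. If $K_\theta$ has an invariant probability $\pi_\theta$, we define the nonincreasing sequence
$$\beta_\theta(k)=\max\Big\{\|K_0K_\theta^k-\pi_\theta\|,\ \int\|K_\theta^k(x,\cdot)-\pi_\theta\|\,\pi_\theta(dx)\Big\}.$$
The law of the model started from $K_0$ is $P_\theta$, and the law started from $\pi_\theta$ is $\bar P_\theta$. The expectations are $E_\theta$ and $\bar E_\theta$. We omit the subscript when $\theta=\theta_*$, and $\|\cdot\|_2$ is the norm of $L^2(\bar P)$.

If $\chi$ is a function of $(x_{0:L},y_{1:L})$, then $\chi_b$ is the same function shifted by $(b-1)L$ time steps. Any auxiliary random numbers are independent across blocks. Constants $C$ may depend on the model, but not on $R$, $M$, $L$ or $\theta$.

### 4.2. Assumptions and preliminary results

**Assumption 1 (ergodicity).** Every $K_\theta$ has an invariant probability, and $\beta(k)=\sup_\theta\beta_\theta(k)$ satisfies $\sum_{k\ge1} k^{r-1}\beta(k)<\infty$ for some integer $r>d/2$.

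**Assumption 2 (the fully observed model is LAN).** There are vectors $\Delta_n=\Delta(x_{n-1},x_n,y_n)$ with $\bar E[\Delta_1|x_0]=0$ and finite $\mathcal J=\bar E[\Delta_1\Delta_1^\top]$ for which the following holds. For every bounded sequence $u_R$, the likelihood ratio $\Lambda_R$ of $(x_{0:R},y_{1:R})$ between $\theta_*+u_R/\sqrt R$ and $\theta_*$ satisfies, under $P$,
$$\log\Lambda_R=u_R^\top W_R-\tfrac12u_R^\top\mathcal Ju_R+o_P(1),\qquad W_R=\frac1{\sqrt R}\sum_{n=1}^R\Delta_n.$$
Here $\Lambda_R$ is the density of the absolutely continuous part.

**Assumption 3 (identifiability).** There are $j\ge1$, $c>0$ and a bounded vector-valued function $\psi(y_{1:j})$ such that $|\bar E_\theta\psi-\bar E\psi|\ge c|\theta-\theta_*|$ for all $\theta\in\mathsf S$.

**Assumption 4 (envelope).** There are a probability density $q$ and a finite function $G\ge1$ such that $l_\theta(y|x)\le G(y)q(y)$ for all $\theta,x,y$, and $\bar E\log G(y_1)<\infty$.

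We refer to these as A.1–A.4. We write A.1′ for the weaker condition that $\pi_{\theta_*}$ exists and $\beta_{\theta_*}(k)\to0$.

**Remark 1.** None of the assumptions involves the filter, and the algorithm uses none of $\Delta$, $\psi$, $G$ or $\beta$. The following conditions are sufficient.

- A.2 follows from Taylor's formula and the ergodic theorem if the log-density of $(x_1,y_1)$ given $x_0$ is $C^2$ near $\theta_*$, has a Hessian with a $\bar P$-integrable envelope, and satisfies the two usual score identities.
- A.3 holds if the stationary law of the observations is weakly continuous in $\theta$, differs from its value at $\theta_*$ for every $\theta\ne\theta_*$, and gives some bounded function of finitely many observations a mean with injective derivative at $\theta_*$. That function handles a neighbourhood of $\theta_*$. By compactness, finitely many others handle the rest of $\mathsf S$.
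- A.4 holds for uniformly bounded Lebesgue densities if $\bar E\log(1+|y_1|)<\infty$.

The first two lemmas deal with the initial condition and with time averages.

**Lemma 1.** *Suppose that $\beta_\theta(k)\to0$.*

*(a) There is a coupling of $P_\theta$ and $\bar P_\theta$ in which the two copies of $(x_n,y_n)$ agree for all $n\ge\tau$, where $\Pr(\tau>k)\le\beta_\theta(k)$.*

*(b) If $k_i\to\infty$ and $D_i\in\sigma(y_{1:\infty},x_{k_i:\infty})$, then $P_\theta(D_i)\to0$ if and only if $\bar P_\theta(D_i)\to0$.*

**Proof.** Goldstein's maximal coupling [24] makes the state paths agree from a time $\tau$ with $\Pr(\tau>k)=\|K_0K_\theta^k-\pi_\theta\|$. Using common observations from that time on gives (a).

For (b), fix $k$ and condition on two state paths with $\tau\le k$. The conditional laws of the two copies of $(y_{1:\infty},x_{k:\infty})$ are product measures that differ in at most $k$ factors. These factors are equivalent because $l_\theta>0$. Hence, on $\sigma(y_{1:\infty},x_{k:\infty})$, the measure $\Pr(\text{first copy}\in\cdot\,,\ \tau\le k)$ is absolutely continuous with respect to $\bar P_\theta$. If $\bar P_\theta(D_i)\to0$, it follows that $\limsup_iP_\theta(D_i)\le\beta_\theta(k)$ for every $k$. The converse is symmetric. ∎

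In particular, for functions of the observations and of the algorithm's random numbers, the symbols $o_P$ and $O_P$ mean the same under $P$ and under $\bar P$.

**Lemma 2.** *Assume A.1.*

*(a) Let $\chi$ be a possibly randomised function of $(x_{0:L},y_{1:L})$ with $|\chi|\le a$. For any $B\ge1$, put $\Sigma=B^{-1/2}\sum_{b=1}^B(\chi_b-\bar E_\theta\chi)$. Then*
$$\bar E_\theta|\Sigma|^2\le C\Big(\bar E_\theta|\chi|^2+\frac{a^2}L\Big),\qquad E_\theta|\Sigma|^2\le C\Big(\bar E_\theta|\chi|^2+\frac{a^2}L+\frac{a^2}B\Big),\qquad|E_\theta\Sigma|\le\frac{Ca}{\sqrt B}.$$

*(b) Let $\psi(y_{1:j})$ be bounded, and let $\hat\psi_R$ be its average over the windows of length $j$ in $y_{1:R}$. For $R\ge2j$, $E_\theta|\hat\psi_R-\bar E_\theta\psi|^{2r}\le CR^{-r}$, with $C$ depending on $\psi$.*

**Proof.** (a) Under $\bar P_\theta$, bound the covariances of equal or adjacent blocks by the Cauchy–Schwarz inequality. Blocks $b$ and $b+i+1$ are separated by $iL$ steps, so their covariance is at most $Ca^2\beta(iL)$. Monotonicity gives $\sum_{i\ge1}\beta(iL)\le L^{-1}\sum_{k\ge1}\beta(k)$, which proves the first bound.

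In the coupling of Lemma 1, at most $\nu=\min\{B,1+\tau/L\}$ terms differ. By A.1 the $r$-th moment of $\tau$ is bounded uniformly in $\theta$. Since $\nu^2\le2+2B\tau/L$, the other two bounds follow.

(b) The sum $S_n$ of $n$ terms of a centred stationary sequence, bounded by 1 and with strong mixing coefficients $\alpha_i$, satisfies [25, Theorem 2.2]
$$E S_n^{2r}\le C_r\Big\{\Big(n\sum_{i<n}\alpha_i\Big)^r+n\sum_{i<n}(i+1)^{2r-2}\alpha_i\Big\}.$$
By A.1 this is $O(n^r)$ under $\bar P_\theta$, uniformly in $\theta$. The coupling changes the sum by at most $C\min\{\tau,R\}$, and $\min\{\tau,R\}^{2r}\le R^r\tau^r$. ∎

We now compare two projections of the complete-data score:
$$Z_R=\bar E[W_R\,|\,y_{1:R}],\qquad Z_R^+=\bar E[W_R\,|\,x_0,y_{1:R},x_R].$$
We fix finite measurable versions of these functions and use them under $P$ as well.

Under A.1′ the stationary process is mixing, so every power of the shift is ergodic. The $\Delta_n$ are martingale differences, and the martingale central limit theorem [26] gives $W_R\Rightarrow\mathcal N(0,\mathcal J)$ under $\bar P$. Since $\bar E|W_R|^2=\operatorname{tr}\mathcal J$, the family $|W_R|^2$ is uniformly integrable. By Jensen's inequality, so are $|Z_R|^2$ and $|Z_R^+|^2$.

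We need the following theorem of van Handel [22, Section 5]. *Consider a hidden Markov model on Polish spaces with a positive observation density and an invariant probability $\pi$ such that $\|K^k(x,\cdot)-\pi\|\to0$ for $\pi$-almost every $x$. Let $\|\nu K^k-\pi\|\to0$. Then the total variation distance between the filters initialised at $\nu$ and at $\pi$ tends to zero in mean, under the model started from $\nu$.*

**Lemma 3.** *Under A.1′ and A.2, $\|Z_R^+-Z_R\|_2\to0$.*

**Proof.** Apply the theorem with $\nu=K_{\theta_*}(x_0,\cdot)$ and integrate over $x_0$. This gives
$$\varepsilon_g:=\bar E\,\big\|\bar P(x_g\in\cdot\,|x_0,y_{1:g})-\bar P(x_g\in\cdot\,|y_{1:g})\big\|\to0\qquad(g\to\infty).$$
The number $\varepsilon_g$ is also the mean distance between the law of $(x_0,x_g)$ given $y_{1:g}$ and the product of its marginals. It is therefore unchanged when $x_0$ and $x_g$ exchange roles.

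Let $R>2g$ and condition on $(x_{g:R-g},y_{1:R})$. By the Markov property, $x_0$ and $x_R$ are then independent, with laws
$$\bar P(x_0\in\cdot\,|x_g,y_{1:g})\quad\text{and}\quad\bar P(x_R\in\cdot\,|x_{R-g},y_{R-g+1:R}).$$
Define a second law $Q$ for $(x_0,x_{g:R-g},x_R,y_{1:R})$ by deleting $x_g$ and $x_{R-g}$ from these two conditionings. It is within $2\varepsilon_g$ of the original law. Under $Q$, the pair $(x_0,x_R)$ is independent of $x_{g:R-g}$ given $y_{1:R}$.

For $a>0$ put
$$V=\Big[R^{-1/2}\sum_{n=g+1}^{R-g}\Delta_n\Big]_a,\qquad F=\bar E[V|x_0,y_{1:R},x_R]-\bar E[V|y_{1:R}].$$
The variable $F^\top(V-\bar E[V|y_{1:R}])$ is bounded by $4a^2$. Its mean is $\|F\|_2^2$ under $\bar P$ and zero under $Q$. Hence $\|F\|_2^2\le16a^2\varepsilon_g$.

The difference of two nested conditional expectations is a contraction of $L^2$, and clipping is 1-Lipschitz. Therefore
$$\|Z_R^+-Z_R\|_2\le\|W_R-[W_R]_a\|_2+\sqrt{2g\operatorname{tr}\mathcal J/R}+4a\sqrt{\varepsilon_g}.$$
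Let $R\to\infty$, then $g\to\infty$, and finally $a\to\infty$, using uniform integrability. ∎

The next lemma shows that the score is almost additive over blocks. Here and in Theorem 1, $L$ is a free integer. Let $Z^+_{L,b}$ be the shift of $Z_L^+$ to block $b$, and define
$$U_{L,R}=\sqrt{L/R}\sum_{b=2}^{\lfloor R/L\rfloor}Z^+_{L,b},\qquad\mathcal G_{L,R}=\sigma\big(y_{1:R},x_0,x_L,x_{2L},\dots,x_{L\lfloor R/L\rfloor}\big).$$

**Lemma 4.** *Under A.1′ and A.2, the matrices $\mathcal I_R=\bar E[Z_RZ_R^\top]$ and $\mathcal I_R^+=\bar E[Z_R^+Z_R^{+\top}]$ have a common limit $\mathcal I$. If $L\to\infty$ and $R/L\to\infty$, then $U_{L,R}-Z_R\to0$ in $L^2(\bar P)$ and in $P$-probability.*

**Proof.** Replacing $\Delta$ by $u^\top\Delta$, we may assume that all quantities are scalar. Since $\bar E[Z_L^+|x_0]=0$, the $Z^+_{L,b}$ are martingale differences, so $\|U_{L,R}\|_2^2\le\mathcal I_L^+$.

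The Markov property gives $\bar E[W_R|\mathcal G_{L,R}]=U_{L,R}+e$. The term $e$ comes from the first block and the incomplete last block, and $\|e\|_2\le C\sqrt{L/R}$. As $\sigma(y_{1:R})\subset\mathcal G_{L,R}$, Pythagoras' theorem yields, for $R\ge L$,
$$0\le\|U_{L,R}+e-Z_R\|_2^2=\|U_{L,R}+e\|_2^2-\mathcal I_R\le\mathcal I_L^+-\mathcal I_R+C\sqrt{L/R}.\tag{1}$$

It follows that $\limsup_R\mathcal I_R\le\liminf_L\mathcal I_L^+$. By Lemma 3 the right-hand side equals $\liminf_L\mathcal I_L$. Both sequences thus converge to one limit, and (1) gives the convergence in $L^2$. Finally, $U_{L,R}-Z_R$ is a function of $(y_{1:\infty},x_{L:\infty})$, so Lemma 1(b) applies. ∎

### 4.3. Asymptotic normality of the likelihood and the posterior

Let $\lambda_R(u)=\ell_R(\theta_*+u/\sqrt R)/\ell_R(\theta_*)$, with the value 0 when the parameter is outside $\mathsf S$.

**Theorem 1.** *Assume that $l_\theta>0$ and that A.1′ and A.2 hold. Then $Z_R\Rightarrow\mathcal N(0,\mathcal I)$ under both $P$ and $\bar P$. For every bounded sequence $u_R$,*
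$$\log\lambda_R(u_R)=u_R^\top Z_R-\tfrac12u_R^\top\mathcal Iu_R+o_P(1).$$

**Proof.** For fixed $L$, the martingale central limit theorem gives $U_{L,R}\Rightarrow\mathcal N(0,\mathcal I_L^+)$ under $\bar P$. The same holds under $P$, because the coupling of Lemma 1 changes finitely many terms. Letting $L\to\infty$ and using Lemma 4 proves the first claim.

We next show that, for every $s\in\mathbb R^d$,
$$E\big[e^{is^\top(W_R-Z_R)}\,\big|\,y_{1:R}\big]\to e^{-s^\top(\mathcal J-\mathcal I)s/2}\quad\text{in }L^1(P).\tag{2}$$
Fix $L$, and let $W_{L,b}$ be the shift of $W_L$ to block $b$. Then
$$W_R-U_{L,R}=\sqrt{L/R}\sum_{b=2}^{\lfloor R/L\rfloor}(W_{L,b}-Z^+_{L,b})+o_P(1).$$
Given $\mathcal G_{L,R}$, the summands are independent. The conditional law of each is a fixed kernel, evaluated at the observations and the two end states of its block. The same kernel serves for $P$ and $\bar P$. The conditional characteristic function of the sum is thus a product over blocks.

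Under $\bar P$ the summands are conditionally centred. By the ergodic theorem, almost surely their conditional covariances average to $\mathcal J-\mathcal I_L^+$ and Lindeberg's condition holds. The product therefore converges almost surely to $\exp\{-s^\top(\mathcal J-\mathcal I_L^+)s/2\}$.

Each single factor tends to 1, so changing finitely many blocks does not affect the limit. By Lemma 1(a), the limit is the same under $P$. Taking conditional expectations given $y_{1:R}$, letting $L\to\infty$ and using Lemma 4 gives (2).

We may now assume that $u_R\to u$. Put $\rho_R=\exp(u^\top Z_R-u^\top\mathcal Iu/2)$. By A.2,
$$\Lambda_R/\rho_R=\exp\{u^\top(W_R-Z_R)-u^\top(\mathcal J-\mathcal I)u/2+o_P(1)\}.$$
Also $\lambda_R(u_R)\ge E[\Lambda_R|y_{1:R}]$, the difference being due to a possible singular part. By (2), the conditional law of $W_R-Z_R$ converges weakly, in probability, to that of $\zeta\sim\mathcal N(0,\mathcal J-\mathcal I)$. Hence, for every $a>0$,
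$$\frac{\lambda_R(u_R)}{\rho_R}\ge E\Big[\min\Big\{\frac{\Lambda_R}{\rho_R},a\Big\}\,\Big|\,y_{1:R}\Big]\to E\min\big\{e^{u^\top\zeta-u^\top(\mathcal J-\mathcal I)u/2},a\big\}$$
in probability. The last expression tends to 1 as $a\to\infty$.

The pairs $(\lambda_R(u_R),\rho_R)$ are tight, and we have just shown that every weak limit $(\lambda,\rho)$ satisfies $\lambda\ge\rho>0$. By Fatou's lemma $\lambda$ has mean at most 1, while $\rho$ has mean 1. Thus $\lambda=\rho$ almost surely, and $\lambda_R(u_R)/\rho_R\to1$ in probability. ∎

**Remark 2.** Positivity of $l_\theta$ cannot simply be dropped, as a variant of Kaijser's example [27] shows. Let $s_0$ be a uniform sign, and let $s_1,s_2,\dots$ be independent signs with mean $\tanh\theta$. Put $x_n=(s_{n-1},s_n)$, $y_n=s_{n-1}s_n$ and $\theta_*=0$. Then A.1′ and A.2 hold. However,
$$\frac{\ell_R(\theta)}{\ell_R(0)}=\frac{\cosh\big(\theta\sum_{n\le R}y_1\cdots y_n\big)}{\cosh^R\theta},$$
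so $\lambda_R(u)\Rightarrow e^{-u^2/2}\cosh(uZ)$ with $Z$ standard normal. This limit is not log-normal for $u\neq0$.

**Theorem 2.** *Under the conditions of Section 2.1 and A.1–A.3, the matrix $\mathcal I$ is nonsingular and*
$$E\,\big\|\mu_R-\mathcal N\big(\theta_*+R^{-1/2}\mathcal I^{-1}Z_R,\ (R\mathcal I)^{-1}\big)\big\|\to0.$$
*Moreover, $\ell_R(\theta_*)/(\ell_R,p_0)=O_P(R^{d/2})$.*

**Proof.** We use Le Cam's testing argument (see [28, Chapter 10]). For $\rho>0$, let $D=\{|\hat\psi_R-\bar E\psi|\le c\rho/(2\sqrt R)\}$. By A.3, Lemma 2(b) and Markov's inequality,
$$P(D^c)\le C\rho^{-2r},\qquad E[1_D\lambda_R(u)]\le C|u|^{-2r}\quad\text{for }|u|\ge\rho.\tag{3}$$
If $\mathcal Iu=0$ and $|u|=\rho$, then $\lambda_R(u)\to1$ in probability by Theorem 1. This contradicts (3) when $\rho$ is large, so $\mathcal I$ is nonsingular.

Consider the unnormalised densities
$$g_R(u)=\lambda_R(u)\,p_0(\theta_*+u/\sqrt R),\qquad\tilde g_R(u)=p_0(\theta_*)\,e^{u^\top Z_R-u^\top\mathcal Iu/2}.$$
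For fixed $u$, the variables $\lambda_R(u)$ eventually have mean 1 and converge in law to a variable of mean 1. They are therefore uniformly integrable. By Theorem 1 and dominated convergence in $u$,
$$E\Big[1_{\{|Z_R|\le a\}}\int_{|u|\le\rho}|g_R-\tilde g_R|\,du\Big]\to0\qquad\text{for all }a,\rho.$$

By (3), $E[1_D\int_{|u|>\rho}g_R\,du]\le C\rho^{d-2r}$, and $2r>d$. On $\{|Z_R|\le a\}$, the corresponding tail of $\tilde g_R$ is uniformly small for large $\rho$. Hence $\int|g_R-\tilde g_R|\,du\to0$ in probability.

Finally, $\int\tilde g_R\,du\ge p_0(\theta_*)\int e^{-u^\top\mathcal Iu/2}du>0$. Normalising gives the convergence in total variation. The last claim follows from $\int g_R\,du=R^{d/2}(\ell_R,p_0)/\ell_R(\theta_*)$. ∎

### 4.4. Time-uniform convergence and exact approximation

From now on A.1–A.4 hold, $L$ is as in Section 3, and limits are taken as $M\to\infty$.

Put $\Pi_R=\prod_{n\le R}G(y_n)q(y_n)$, so that $\ell_R^N(\theta)\le\Pi_R$. The ratio $\prod_{n\le R} q(y_n)/\ell_R(\theta_*)$ has mean 1 under $P$. Also $\sum_{n\le R}\log G(y_n)=O_P(R)$, by A.4 and Lemma 1. Therefore
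$$\log^+\big(\Pi_R/\ell_R(\theta_*)\big)=O_P(R).\tag{4}$$

**Lemma 5.** $\sup_{R\le L^3}\mathcal E_R(\mu_R^M)\to0$.

**Proof.** We argue as in [8]. Condition on the data and let $|f|\le1$. The average of $f(\theta^i)\ell_R^N(\theta^i)$ has mean $(f\ell_R,p_0)$ and standard deviation at most $\Pi_R/\sqrt M$. Clipping changes it by at most $\Pi_RM_c/M$. Applying this to $f$ and to the constant 1 gives
$$E\big[|(f,\mu_R^M)-(f,\mu_R)|\ \big|\ y_{1:R}\big]\le\min\Big\{2,\ \frac{4\Pi_R}{\sqrt M\,(\ell_R,p_0)}\Big\}.$$
Along any sequence $R\le L^3=o(\log M)$, the right-hand side tends to zero in probability, by (4) and Theorem 2. ∎

The next lemma shows that the clipped features reproduce the score, and that their mean is almost linear in the parameter.

**Lemma 6.** *Let $\vartheta=\vartheta_M$ be deterministic, with $\sqrt L\,|\vartheta-\theta_*|\to0$, and write $\xi=\xi(y_{1:L};\vartheta)$.*

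*(a) $\xi-Z_L\to0$ in $\bar P$-probability.*

*Let also $A=A_M\to\infty$ be deterministic, with $A\le L^{1/10}$. Suppose that $\phi=[\xi]_A$ satisfies $\bar E|\phi|^4=O(1)$, and put $h(v)=\bar E_{\theta_*+v/\sqrt L}\,\phi$. Then:*

*(b) $\bar E[\phi\phi^\top]\to\mathcal I$, and*
$$\sup_{B\ge1}\Big\|B^{-1/2}\sum_{b=1}^B\big(\phi_b-h(0)-Z^+_{L,b}\big)\Big\|_2\to0.$$

*(c)* $\displaystyle\sup_{0<|v|\le L^{-1/5}}|h(v)-h(0)-\mathcal Iv|/|v|\to0.$

**Proof.** (a) Let $\theta^\pm=\vartheta\pm e_i/\sqrt L$. By Theorem 1, the variables $\log(\ell_L(\theta^\pm)/\ell_L(\theta_*))$ are tight, and half their difference is $e_i^\top Z_L+o_P(1)$.

Given the block, $\hat\ell(\theta^\pm;y_{1:L})/\ell_L(\theta^\pm)$ has mean 1 and variance at most $L\,\Pi_L/(M\ell_L(\theta^\pm))$. By (4) this bound tends to zero in probability, since $L=o(\log M)$. Lemma 1 transfers the conclusion to $\bar P$.

(b) The families $|\phi|^2$ and $|Z_L|^2$ are uniformly integrable. So (a) and Lemma 3 give $\|\phi-Z_L^+\|_2\to0$, which proves the first claim.

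Define the bounded variable $F=[Z_L^+]_A-\bar E\big[[Z_L^+]_A\,\big|\,x_0\big]$. Since $\bar E[Z_L^+|x_0]=0$,
$$\|Z_L^+-F\|_2\le\|Z_L^+-[Z_L^+]_A\|_2\to0.$$
The shifts of $Z_L^+-F$ are martingale differences, so their normalised sums tend to zero in $L^2$, uniformly in $B$. The remaining term $\chi=\phi-F$ has mean $h(0)$, is bounded by $3A$, and satisfies $\|\chi\|_2\to0$. As $A^2/L\to0$, the first bound of Lemma 2(a) completes the proof of (b).

(c) Take any sequence $v=v_M$ with $0<|v|\le L^{-1/5}$. Put $B=\lceil|v|^{-2}\rceil$, so that $B\ge L^{2/5}\ge A^4$. Passing to a subsequence, we may assume that $\sqrt B\,v\to u$ with $|u|=1$. Set
$$\theta=\theta_*+\frac v{\sqrt L}=\theta_*+\frac{\sqrt B\,v}{\sqrt{BL}}.$$
By Theorem 1, the laws of $y_{1:BL}$ under $P_\theta$ are contiguous to those under $P$. Adjoining the features does not change the likelihood ratio, because their law given the observations depends on $\vartheta$ and not on $\theta$.

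We first show that $\bar E_\theta|\phi|^2$ is bounded. Consider the average $B^{-1}\sum_{b\le B}|\phi_b|^2$. By Lemma 2(a), its mean square deviation from the corresponding stationary mean is at most $CA^4/B\le C$, under both $P$ and $P_\theta$. It is thus tight under $P$, and by contiguity also under $P_\theta$. This forces $\bar E_\theta|\phi|^2=O(1)$.

Now let
$$\Sigma_0=B^{-1/2}\sum_{b\le B}(\phi_b-h(0)),\qquad\Sigma_v=B^{-1/2}\sum_{b\le B}(\phi_b-h(v)).$$
By (b) and Lemmas 4 and 1, $\Sigma_0=Z_{BL}+o_P(1)$ under $P$. Theorem 1 and Le Cam's third lemma [28, Chapter 6] give $\Sigma_0\Rightarrow\mathcal N(\mathcal Iu,\mathcal I)$ under $P_\theta$.

By Lemma 2(a), $E_\theta|\Sigma_v|^2=O(1)$ and $E_\theta\Sigma_v\to0$. The deterministic vector $\Sigma_0-\Sigma_v=\sqrt B\,(h(v)-h(0))$ is a difference of tight variables, so it is bounded. Hence $\Sigma_0$ is bounded in $L^2(P_\theta)$, and $E_\theta\Sigma_0\to\mathcal Iu$. We conclude that $\sqrt B\,(h(v)-h(0)-\mathcal Iv)\to0$, which is (c). ∎

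We can now prove the main result.

**Theorem 3.** *Assume the conditions of Section 2.1 and A.1–A.4. For every fixed $N\ge1$, the algorithm of Section 3 makes at most $40\,dMNR$ state draws and satisfies*
$$\lim_{M\to\infty}\ \sup_{R\ge1}\ \mathcal E_R(\hat\mu_R^M)=0.$$
*For long records the convergence holds in total variation:*
$$\lim_{M\to\infty}\ \sup_{R>L^3}\ E\,\|\hat\mu_R^M-\mu_R\|=0.$$

**Proof.** The cost was computed in Section 3, and Lemma 5 covers $R\le L^3$. Take any sequence $R=R_M>L^3$. By Theorem 2, it is enough to prove that, in probability,
$$H\to\mathcal I\qquad\text{and}\qquad\sqrt R\,(\hat\theta-\theta_*)-\mathcal I^{-1}Z_R\to0.\tag{5}$$
By Lemma 1 we may assume that the real data follow $\bar P$. The synthetic records still start from $K_0$.

*Step 1: decoupling.* We have $B\ge L^2-2L-2$ and $BL/R\to1$. Put
$$V=B^{-1/2}\sum_{b=2L+3}^{\lfloor R/L\rfloor}Z^+_{L,b}.$$
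Orthogonality of the summands gives $\|V-U_{L,R}\|_2\to0$. By Lemma 4, we may replace $Z_R$ by $V$ in (5).

The initialisation uses three segments of the record, separated by gaps of $L$ steps. Their joint law, states included, is within $2\beta(L)$ of the product of the marginals. We may therefore treat the segments as independent. Note that $V$ depends only on the third.

*Step 2: the tuning.* By Lemma 5 and Theorem 2, $|\vartheta-\theta_*|=O_P(1/L)$. So $|\vartheta-\theta_*|\le L^{-9/10}$ with probability tending to 1. Fix any deterministic sequence of centres with this property, and let $m_j(a)=\bar E|[\xi]_a|^j$. By Lemma 2(a),
$$\sum_{a\le L^{1/10}}\bar E\,|\hat m_j(a)-m_j(a)|^2\le CL^{1/10}L^{8/10}/L\to0,\qquad j=2,4.$$
The same bound holds for the averages of $[\xi]_a[\xi]_a^\top$.

By Lemma 6(a), $\xi\Rightarrow Z\sim\mathcal N(0,\mathcal I)$, and $E|Z|^4\le3(E|Z|^2)^2$. Every sufficiently large fixed $a$ thus passes the test that defines $A$, with probability tending to 1. Hence $A\to\infty$ in probability. Since $m_2(A)\ge m_2(1)$ is bounded away from zero, we also have $m_4(A)\le5m_2(A)^2$ with probability tending to 1.

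For any level $a$ with $m_4(a)\le5m_2(a)^2$, the Paley–Zygmund inequality gives $\bar P(|\xi|^2\ge m_2(a)/2)\ge1/20$. For large $M$ this bounds $m_2(a)$, and hence $m_4(a)$, by a constant depending only on $\mathcal I$.

These conclusions hold along every such sequence of centres, so they hold uniformly in the centre. There are therefore deterministic $a_M\to\infty$, $\delta_M\to0$ and $C$ such that, with probability tending to 1,
$$|\vartheta-\theta_*|\le L^{-9/10},\quad a_M\le A\le L^{1/10},\quad\bar E|\phi|^4\le C,\quad|H-\bar E[\phi\phi^\top]|\le\delta_M.\tag{6}$$
The expectations in (6) are taken with $(\vartheta,A)$ fixed.

By the independence in Step 1, it suffices to prove (5), with $V$ in place of $Z_R$, along an arbitrary deterministic sequence $(\vartheta,A,H)$ satisfying (6). Lemma 6(b) then gives
$$H\to\mathcal I,\qquad\sqrt B\,(T-h(0))=V+o_P(1).\tag{7}$$

*Step 3: the iteration.* Put
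$$v_k=\sqrt L\,(\theta_k-\theta_*),\qquad w=H^{-1}(T-h(0)),\qquad\zeta_k=T_k-h(v_k),$$
with $\zeta_k=0$ if the algorithm has stopped. By Lemma 2(a), the mean of $|\zeta_k|$ given the past is at most $CA2^{-k/2}$. The update reads
$$v_{k+1}-w=v_k-H^{-1}\big(h(v_k)-h(0)\big)-H^{-1}\zeta_k.$$
By Lemma 6(c) and (7), there is a deterministic $\eta=\eta_M\to0$ such that
$$|v_{k+1}-w|\le\eta|v_k|+C|\zeta_k|\qquad\text{whenever }|v_k|\le L^{-1/5}.\tag{8}$$

We have $|v_{k_0}|\le L^{-2/5}$, $|w|=O_P(B^{-1/2})$ and $\sum_k|\zeta_k|=O_P(L^{-2/5})$. Take $M$ large enough that $\eta\le1/2$. By induction on (8), with probability tending to 1 all iterates satisfy $|v_k|\le L^{-1/5}$, and the algorithm does not stop early.

On that event, use $|v_k|\le|v_k-w|+|w|$ in (8) and iterate:
$$|v_{k_1+1}-w|\le2^{-(k_1+1-k_0)}|v_{k_0}-w|+2\eta|w|+C\sum_{k=k_0}^{k_1}2^{-(k_1-k)}|\zeta_k|.$$
The first term is $o_P(1/B)$, and the second is $o_P(B^{-1/2})$. The third has mean at most $CA2^{-k_1/2}\le CA/\sqrt{BL}=o(B^{-1/2})$.

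Together with (7), this gives $\sqrt B\,v_{k_1+1}=\mathcal I^{-1}V+o_P(1)$. Since $\sqrt B\,v_{k_1+1}=\sqrt{BL}\,(\hat\theta-\theta_*)$ and $BL/R\to1$, (5) follows. ∎

**Remark 3.** For each model and each $\epsilon>0$, one budget per observation gives error at most $\epsilon$ for records of every length. Exact approximation in the sense of [8] therefore holds, in mean, uniformly over time. Also, by (5), $\sqrt R(\hat\theta-\theta_*)\Rightarrow\mathcal N(0,\mathcal I^{-1})$ whenever $M\to\infty$ with $R>L^3$, however slowly $M$ grows.

A standard two-point argument shows that the linear cost is needed. For $a\in[0,2]$, consider the model with $x_0=0$, independent states $x_n\sim\mathcal N(\theta+a,1)$ and observations $y_n\sim\mathcal N(x_n,1)$. Take the uniform prior on $[-1,1]$ and $\theta_*=0$. All these models satisfy A.1–A.4.

**Proposition 1.** *Consider an algorithm that is not given $a$ and that, for all large $R$, makes at most $bR$ adaptively chosen draws from the kernel. Let $e_R(a)$ be the mean absolute error of its estimate, in $[0,1]$, of $\mu_R(\theta>0)$. Then, for an absolute constant $c_0>0$,*
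$$\int_0^2\limsup_{R\to\infty}e_R(a)\,da\ge\frac{c_0}{\sqrt{1+b}}.$$

**Proof.** Let $a\in[0,1]$ and $t=(R(1+2b))^{-1/2}$. By the chain rule, the relative entropy between the joint laws of the data and the draws in models $a$ and $a+t$ is at most $Rt^2/4+bRt^2/2=1/4$. By Pinsker's inequality, their distance is less than $0.36$.

Let $z=\sqrt{R/2}\,(\bar y-a)$, where $\bar y$ is the sample mean. In model $a$ this variable is standard normal, so the two laws share mass at least $0.3$ on $\{|z|\le1\}$.

On that event, the two posterior probabilities are $\Phi(z)+o(1)$ and $\Phi(z-(2+4b)^{-1/2})+o(1)$, uniformly, where $\Phi$ is the normal distribution function. Hence $e_R(a)+e_R(a+t)\ge2c_0(1+b)^{-1/2}-o(1)$. Integrate over $a\in[0,1]$ and apply the reverse Fatou lemma. ∎

By dominated convergence, no scheme whose cost is $o(R)$ for each $M$ can satisfy the conclusion of Theorem 3 in all these models.

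## 5. Examples

### 5.1. Stochastic volatility

Let $x_n=\alpha x_{n-1}+\sigma w_n$ and $y_n=\varsigma e^{x_n/2}\epsilon_n$, with independent standard normal noises and $\mathcal Y=\mathbb R\setminus\{0\}$. Let $\theta=(\alpha,\sigma,\varsigma)$ range over a compact subset of $(-1,1)\times(0,\infty)^2$, and let $K_0$ have a finite first moment. The transition density has no uniform lower bound, so the results of [15, 16] do not apply.

The explicit Gaussian form of $K_\theta^k$ shows that $\beta(k)$ decays geometrically, which gives A.1. The criterion of Remark 1 gives A.2. Since $l_\theta(y|x)\le1/|y|$, A.4 holds with a Cauchy density $q$.

For A.3, note that $\log y_n^2$ is the Gaussian process $\log\varsigma^2+x_n$ plus independent noise of known law. Near the origin, the characteristic function of $(\log y_1^2,\log y_2^2)$ determines the mean, variance and lag-one covariance of that process, with injective derivative. These three numbers are a diffeomorphic function of $\theta$, so Remark 1 applies. Theorems 1–3 therefore hold for this model.

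### 5.2. Target tracking

In the sensor network of [8], a sensor at distance $D$ from the target reports
$$\gamma_\theta(D)=10\log(P_tD^{-\nu}+\rho)$$
plus standard Gaussian noise, where $\theta=(\log P_t,\nu,\log\rho)$. Let $\nu>0$ on $\mathsf S$. Let the motion be any Markov chain that does not depend on $\theta$, satisfies A.1, and has a stationary position with bounded density on a bounded region. Its kernel may be available only as a simulator.

The function $\gamma_\theta$ and its first two derivatives in $\theta$ are bounded by polynomials in $|\log D|$, which has all moments. This gives A.2 and A.4.

The law of one reading determines the law of $\gamma_\theta(D)$. Since $\gamma_\theta$ is strictly decreasing and analytic, this determines $\theta$. Suppose next that the characteristic function of a reading has zero derivative in the direction $u$, at every frequency. Then $\bar E[u^\top\nabla\gamma_{\theta_*}(D)\,|\,\gamma_{\theta_*}(D)]=0$. As $\gamma_{\theta_*}$ is injective,
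$$(u_1-u_2\log D)P_tD^{-\nu}+u_3\rho=0\quad\text{almost surely},$$
which forces $u=0$. Finitely many frequencies thus give an injective derivative, and A.3 follows from Remark 1.

The particular motion simulated in [8] has an undamped velocity and no invariant probability, so that motion is not covered.

## 6. Conclusion

Under A.1–A.4, with a positive observation density and data generated by the model, the parameter posterior can be approximated uniformly over the length of the record at linear cost, using particle filters of fixed size. The proof rests on the fact that qualitative filter stability already makes the score almost additive over blocks. The same fact gives LAN and a Bernstein–von Mises theorem without uniform mixing of the signal.

The convergence in $M$ comes without a rate and is not uniform over models. The block length in Section 3 is very conservative, because the assumptions give only an exponential bound on the relative variance of the BF. We make no claim about performance at practical budgets, or about misspecified or time-inhomogeneous models.
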